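# The best normal approximation of negative multinomial and other smooth experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A negative multinomial experiment with shape parameter $r$ is known to lie within Le Cam distance $\mathcal O(r^{-1/2})$ of the normal experiment with the same first two moments. It is shown here that its distance to the class of all normal experiments has exact order $1/r$, and that this improvement is a general phenomenon. In any smooth parametric model whose statistical curvature has constant rank, a sample of size $n$ lies within distance $\mathcal O(1/n)$ of a single normal observation of fixed dimension, globally on compact parameter sets. Conversely, an exponential family can be approximated at a faster rate only if its cumulant function is operator convex along lines. This lower bound holds for normal experiments of any dimension, with arbitrary means and covariances.

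**Keywords:** Comparison of experiments, higher-order asymptotics, Le Cam distance, negative multinomial distribution, operator convexity, statistical curvature.

## 1 Introduction

Fix an integer $d\ge1$, a real number $r>0$, and positive probabilities $p_0,\dots,p_d$ adding up to one. The negative multinomial distribution assigns to each $k\in\mathbb N_0^d$ the mass
$$
\frac{\Gamma(r+k_1+\dots+k_d)}{\Gamma(r)\,k_1!\cdots k_d!}\;p_0^{\,r}\,p_1^{k_1}\cdots p_d^{k_d}.
$$
These laws form an exponential family with natural parameters $\theta_i=\ln p_i$ and cumulant function $r\kappa$, where $\kappa(\theta)=-\ln(1-e^{\theta_1}-\dots-e^{\theta_d})$. For $0<b<1/(d+1)$, let $\mathscr P_r$ be the experiment obtained by imposing $\min(p_0,\dots,p_d)\ge b$.

The deficiency of an experiment $\{P_\theta\}$ with respect to another one, $\{Q_\theta\}$, is $\inf_K\sup_\theta\|KP_\theta-Q_\theta\|$, where $K$ runs over Markov kernels and the norm is total variation. The Le Cam distance $\Delta$ is the larger of the two deficiencies [13]. Genest and Ouimet [8, Proposition 3] proved that $\mathscr P_r$ is within distance $\mathcal O(r^{-1/2})$ of the moment-matched normal experiment.

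Global normal approximations of this kind go back to Wald [22] and Le Cam. Bounds of order $n^{-1/2}$ in the sample size were obtained for multinomial experiments in [5, 18] and for Poisson experiments in [19]. Exponential families were studied by Mammen [14, 15], who identified the optimal local homoscedastic approximation of a one-parameter family. In density estimation, Ray and Schmidt-Hieber [20] found matching upper and lower bounds for the usual white noise model. In these works, the normal experiment is either prescribed or chosen from a restricted class.

The question addressed here is how close an experiment $\mathscr E$ is to *some* normal experiment. The relevant quantity is
$$
\mathfrak D(\mathscr E)=\inf\Delta\big[\mathscr E,\{\mathcal N_N(m_\theta,\Sigma_\theta)\}\big],
$$
where the infimum is over all dimensions $N$ and all maps $\theta\mapsto(m_\theta,\Sigma_\theta)$. These maps need not be continuous, and the covariances may be singular.

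In Proposition 1, the bound $\mathfrak D=\mathcal O(1/n)$ is established for smooth parametric models by an explicit construction. In Propositions 2 and 3, two obstructions to any faster rate are identified. In Corollary 1, the exact order of $\mathfrak D$ is deduced for the negative multinomial experiment and for all other discrete exponential families.

The statements appear in Section 2 and are discussed in Section 3. They are proved in Appendix A, using three lemmas collected in Appendix B. Throughout, $|\cdot|$ is the Euclidean norm, $\phi_\Omega$ is the centered normal density with covariance $\Omega$, and $B[h^k]$ is the value of a $k$-linear form $B$ at $(h,\dots,h)$. The positive constants $c$, $C$, and those implied by $\mathcal O$, may depend on the model and on the parameter set. They never depend on $n$, on the parameter value, or on the observation.

## 2 Main results

Let $\mathcal U\subset\mathbb R^d$ be open and connected. Let $\{P_\theta:\theta\in\mathcal U\}$ be laws on a standard Borel space, with positive densities $e^{\ell(\theta,x)}$ relative to a $\sigma$-finite measure. Subscripts on $\ell$ denote partial derivatives in $\theta$. Assume the following.

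**(A1)** The function $\ell$ is infinitely differentiable in $\theta$. For every compact $K\subset\mathcal U$ and every integer $k\ge1$,
$$
\sup_{\theta\in K}\mathsf E_\theta\Big\{\sup_{t\in K}\max_{1\le|\alpha|\le k}|\partial^\alpha\ell(t,X)|^k\Big\}<\infty .
$$

**(A2)** The map $\theta\mapsto P_\theta$ is injective, and the Fisher information $g_{ij}=\mathsf E_\theta(\ell_i\ell_j)$ is positive definite.

Regress the second derivatives of $\ell$ on the scores by writing
$$
\ell_{ij}=-g_{ij}+\sum_k\Gamma_{ij}^k\ell_k+v_{ij},\qquad \mathsf E_\theta(v_{ij})=\mathsf E_\theta(v_{ij}\ell_k)=0. \tag{1}
$$
Set $H_{ij,kl}=\mathsf E_\theta(v_{ij}v_{kl})$, regarded as a matrix indexed by pairs $i\le j$ and $k\le l$. This is the multiparameter form of Efron's statistical curvature [1, 6].

**(A3)** The rank of $H(\theta)$ is constant on $\mathcal U$.

For a compact set $\Theta\subset\mathcal U$, write $\mathscr E_n=\{P_\theta^{\otimes n}:\theta\in\Theta\}$.

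**Proposition 1.** *Assume (A1)–(A3), and set $N=\binom{d+3}{3}-1+\binom{d+1}{2}$. There exist a polynomial map $m:\mathbb R^d\to\mathbb R^N$ and a smooth positive definite matrix function $\Sigma$, neither depending on $n$, such that*
$$
\Delta\Big[\mathscr E_n,\ \big\{\mathcal N_N\big(m(\theta),\Sigma(\theta)/n\big):\theta\in\Theta\big\}\Big]\le \frac Cn .
$$

**Remark 1.** No Cramér or non-lattice condition is imposed. Every minimal exponential family satisfies (A1)–(A3) on the interior of its natural parameter space, with $H=0$. The conclusion passes to submodels, so it also holds for curved exponential families, whatever the rank of their curvature. In location models, (A3) is automatic.

The next result shows that, for an exponential family, a faster rate imposes a very rigid form on the cumulant function.

**Proposition 2.** *Suppose that $\ell(\theta,x)=\theta\cdot x-\kappa(\theta)$ defines a minimal exponential family and that $\Theta$ contains a segment $\{\theta_0+su:|s|\le1\}$ with $u\neq0$. If $\liminf_{n\to\infty}n\,\mathfrak D(\mathscr E_n)=0$, then there is a finite, compactly supported measure $\sigma\ge0$ on $\mathbb R$ such that, for all $s$ near zero,*
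$$
\kappa(\theta_0+su)=\kappa(\theta_0)+s\,u\cdot\nabla\kappa(\theta_0)+\frac12\int\frac{s^2}{1-xs}\,\sigma(\mathrm dx). \tag{2}
$$

Representation (2) characterizes the functions that are operator convex near the origin [4, 11]. Some exception of this type is unavoidable. For instance, a gamma scale family with half-integer shape is exactly equivalent to a normal experiment, by sufficiency.

For general models, the following criterion is available.

**Proposition 3.** *Assume (A1) and (A2). Suppose that, at some interior point of $\Theta$ and for some $u\in\mathbb R^d$, the cumulants $\kappa_2,\kappa_3,\kappa_4$ of the score $u\cdot\nabla\ell$ satisfy $3\kappa_2\kappa_4<4\kappa_3^2$. Then $\liminf_{n\to\infty}n\,\mathfrak D(\mathscr E_n)>0$.*

**Corollary 1.** *There exist constants $c,C\in(0,\infty)$, depending only on $b$ and $d$, such that for all sufficiently large real $r$,*
$$
c/r\le\mathfrak D(\mathscr P_r)\le C/r .
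$$
*Likewise, if $\Theta$ has non-empty interior, then $\mathfrak D(\mathscr E_n)$ has exact order $1/n$ for every minimal exponential family whose canonical statistic is discrete or bounded, and for the Cauchy and logistic location models.*

## 3 Discussion

The Le Cam distance bounds differences of risks in all decision problems with bounded loss. An approximation of order $n^{-1/2}$ therefore transfers first-order asymptotics only. Proposition 1 shows that a single normal experiment also reproduces all terms of order $n^{-1/2}$, including the effects of skewness and curvature. The lower bounds show that, in general, it cannot reproduce the next term.

For a one-parameter exponential family, the conditions used in the proof are met by $m'=(\kappa'')^{2/3}$ and $\Sigma=(\kappa'')^{1/3}$. This is the classical skewness-reducing transformation [2, 9]. When $d\ge2$, removing skewness by a change of coordinates imposes $\binom{d+2}{3}$ differential equations on $d$ functions, and curvature must be matched as well. The difficulty is resolved here by taking as mean the vector of all monomials of degree one to three. The differential equations then become linear algebra. This use of maps with linearly independent derivatives is borrowed from Nash [17]; a related embedding problem for statistical manifolds is treated in [12].

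The Markov kernel rests on the familiar idea that the maximum likelihood estimator and the observed information are sufficient to second order [16]. The density of the estimator is represented in the spirit of [3, 21].

Only Proposition 3 of [8] has been used as a benchmark, because the diagonal approximations in Corollary 1 of that paper cannot hold as stated. For $d=1$, they carry information asymptotic to $r/\varrho$ about $\varrho=p_1/p_0$, whereas the negative binomial law carries $r/\{\varrho(1+\varrho)\}$.

Three points are not settled here: the smallest admissible $N$, the need for (A3), and the converse of Proposition 2.

## Appendix A: Proofs

Write $\varepsilon=n^{-1/2}$. It suffices to consider large $n$.

### Proof of Proposition 1

Choose compact sets $\Theta\subset\Theta_1\subset\Theta_2\subset\mathcal U$, each in the interior of the next. By (A1) and Sobolev's inequality in $\theta$, expectations of polynomials in the derivatives of $\ell$ are smooth and can be differentiated under the integral sign. In particular, differentiating $\mathsf E_\theta(\ell_{ij})=-g_{ij}$ gives
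$$
\mu_{ijk}:=\mathsf E_\theta(\ell_{ijk})=-\partial_kg_{ij}-\sum_a\Gamma_{ij}^ag_{ak}. \tag{3}
$$

**Step 1: Construction of the normal experiment.** Let $m(\theta)=(\theta^\alpha)_{1\le|\alpha|\le3}\in\mathbb R^{N_0}$, where $N_0=\binom{d+3}{3}-1$. Denote its partial derivatives by $m_i,m_{ij},m_{ijk}$. The vectors $\partial^\alpha m(\theta)$, $1\le|\alpha|\le3$, form a basis of $\mathbb R^{N_0}$, because their matrix is triangular with diagonal entries $\alpha!$.

Introduce the symmetric array
$$
c_{ijk}=(\partial_ig_{jk}+\partial_jg_{ik}+\partial_kg_{ij}+\mu_{ijk})/3 .
$$
Given a smooth array $U_{i,jkl}$ that is symmetric in its last three indices, define smooth vectors $\beta_i(\theta)\in\mathbb R^{N_0}$ by
$$
\beta_i\cdot m_j=g_{ij},\qquad \beta_i\cdot m_{jk}=c_{ijk},\qquad \beta_i\cdot m_{jkl}=U_{i,jkl}. \tag{4}
$$
Put
$$
\gamma_{ij}=\partial_i\beta_j+\partial_j\beta_i,\qquad e_{ij}=m_{ij}+\sum_k\Gamma_{ij}^km_k .
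$$
Let $A$ have columns $\beta_i$ and $\gamma_{ij}$, and let $E$ have columns $m_i$ and $e_{ij}$, with $i\le j$ in both cases. The array $U$ will be chosen so that $M=A^\top E$ is symmetric and positive definite on $\Theta_2$.

The upper left block of $M$ is $g$. Differentiating the first relation in (4) and using (3), one finds
$$
\gamma_{ij}\cdot m_k=\partial_ig_{jk}+\partial_jg_{ik}-2c_{ijk}=c_{ijk}+\sum_a\Gamma_{ij}^ag_{ak}=\beta_k\cdot e_{ij}.
$$
Thus the off-diagonal blocks are transposes of each other and do not involve $U$. Differentiating the second relation in (4) gives
$$
\gamma_{ij}\cdot e_{kl}=D_{ij,kl}-U_{i,jkl}-U_{j,ikl},
$$
where $D_{ij,kl}=\partial_ic_{jkl}+\partial_jc_{ikl}+\sum_a\Gamma_{kl}^a\,\gamma_{ij}\cdot m_a$ does not involve $U$ either.

Set $X_{ij,kl}=D_{ij,kl}-D_{kl,ij}$ and $\Xi_{ij,kl}=\mathsf E(G_iG_jG_kG_l)$, with $G$ standard normal in $\mathbb R^d$. For a constant $\lambda>0$, take
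$$
U_{i,jkl}=\tfrac14\,(X_{ij,kl}+X_{ik,jl}+X_{il,jk})-\lambda\,\Xi_{ij,kl}.
$$
The array $X$ is symmetric within each pair of indices and changes sign when the pairs are exchanged. Hence $U$ has the required symmetry, and $U_{i,jkl}+U_{j,ikl}=X_{ij,kl}/2-2\lambda\Xi_{ij,kl}$. The lower right block of $M$ is therefore $(D+D^\top)/2+2\lambda\Xi$. The matrix $\Xi$ is the Gram matrix of the linearly independent variables $G_iG_j$, $i\le j$. So $M$ is positive definite on $\Theta_2$ once $\lambda$ is large enough.

By (A3), the square root $H^{1/2}$ is smooth. Define
$$
\Sigma_0=EM^{-1}E^\top+I-A(A^\top A)^{-1}A^\top,\qquad B=EM^{-1}\begin{pmatrix}0\\H^{1/2}\end{pmatrix},\qquad 
\Sigma=\begin{pmatrix}\Sigma_0+BB^\top&B\\B^\top&I\end{pmatrix}.
$$
Then $\Sigma_0A=E$. If $x^\top\Sigma_0x=0$, then $x=Ay$ for some $y$ and $0=E^\top x=My$, so that $x=0$. Thus $\Sigma_0$ and $\Sigma$ are positive definite.

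Append zeros to $m,\beta_i,\gamma_{ij},e_{ij}$ to obtain vectors in $\mathbb R^N$. Let $b_{ij}\in\mathbb R^N$ consist of $N_0$ zeros followed by column $ij$ of $H^{1/2}$. Block multiplication gives $\Sigma\beta_i=m_i$ and $\Sigma\gamma_{ij}=e_{ij}+\Sigma b_{ij}$. With $\Lambda=\Sigma^{-1}$, it follows that
$$
\Lambda m_i=\beta_i,\qquad \omega_{ij}:=\gamma_{ij}-\Lambda m_{ij}=\sum_k\Gamma_{ij}^k\beta_k+b_{ij}, \tag{5}
$$
$$
\beta_i^\top\Sigma\beta_j=g_{ij},\qquad \beta_i^\top\Sigma b_{jk}=0,\qquad b_{ij}^\top\Sigma b_{kl}=H_{ij,kl}. \tag{6}
$$

**Step 2: Four properties shared by the two experiments.** In either experiment, let $X$ now denote the whole observation, $\mathsf P_t$ its law, $L(t)$ the log-likelihood, and $S_t=\nabla L(t)$. Identify the range of $H(t)$ with $\mathbb R^\rho$ through an orthonormal basis that depends measurably on $t$. Then $\Omega=\operatorname{diag}(g,H)$ is uniformly positive definite on $\mathbb R^{d+\rho}$ for $t\in\Theta_1$.

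There are a random symmetric matrix $V_t$, with values in the range of $H(t)$, and a random variable $\xi_t\ge1$ such that the following hold under $\mathsf P_t$, uniformly in $t\in\Theta_1$.

**(P1)** Almost surely, $|V_t|\le\sqrt n\,\xi_t$ and
$$
\nabla^2L(t)=-ng+\Gamma S_t+V_t+\mathcal O(\xi_t),\quad \nabla^3L(t)=n\mu+\mathcal O(\sqrt n\,\xi_t),\quad \sup_{\Theta_1}|\nabla^4L|=\mathcal O(n\xi_t).
$$

**(P2)** On a fixed ball $|u|\le c_0$, the characteristic function of $(S_t,V_t)$ equals $\exp\{na(u)+a_0(u)\}$. Each derivative of $a$ and $a_0$ is bounded, and
$$
a(u)=-u^\top\Omega u/2+\mathcal O(|u|^3),\qquad \operatorname{Re}a(u)\le-c|u|^2,\qquad a_0(u)=\mathcal O(|u|^2).
$$

**(P3)** For each $k$, one has $\sup_{s\in\mathbb R^d}\mathsf E_t\big(\xi_t^k\mathbf 1_{\{|S_t-s|\le1\}}\big)=\mathcal O_k(n^{-d/2})$.

**(P4)** For each $k$, with probability $1-\mathcal O_k(n^{-k})$,
$$
L(s)\le L(t)+S_t\cdot(s-t)-cn|s-t|^2\quad\text{for all }s\in\Theta_1. \tag{7}
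$$

*Verification for $\mathscr E_n$.* Let $V_t$ be the sum over the sample of the residuals $v$ in (1), and set
$$
\xi_t=1+\varepsilon|V_t|+\varepsilon|\nabla^3L(t)-n\mu|+\frac1n\sum_{a=1}^n\sup_{\Theta_1}|\nabla^4\ell(\cdot,X_a)|.
$$
Then (P1) is immediate, and (P2) holds with $a_0=0$ for small $c_0$.

For (P3), use Esseen's inequality [7], which states that for any random vector $S$ in $\mathbb R^d$,
$$
\sup_s\mathsf P(|S-s|\le1)\le C_{d,c_0}\int_{|u|\le c_0}|\mathsf E\,e^{\mathrm iu\cdot S}|\,\mathrm du. \tag{8}
$$
Split the sample into two halves. The variable $\xi_t$ is at most the sum of two variables, each depending on one half only and having bounded moments of all orders. Conditioning on that half and applying (8) to the score of the other half gives (P3).

For (P4), let $J(t,s)$ be the Kullback–Leibler divergence of $P_t$ from $P_s$. By (A2) and compactness, $J(t,s)\ge2c|s-t|^2$ on $\Theta_1^2$. Put $f(s)=\{L(s)-L(t)\}/n+J(t,s)$. Sobolev's inequality and the Marcinkiewicz–Zygmund inequality show that the $C^2(\Theta_2)$ norm of $f$ is $\mathcal O_k(\varepsilon)$ in $L^k(\mathsf P_t)$, for every $k$. Moreover, $f(t)=0$, $\nabla f(t)=S_t/n$, and
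$$
|f(s)-\nabla f(t)\cdot(s-t)|\le C\|f\|_{C^2(\Theta_2)}|s-t|^2,\qquad s\in\Theta_1 .
$$
Markov's inequality now gives (P4).

*Verification for the normal experiment.* Put $y=X-m(t)$ and $Z=\sqrt n\,y$, and let $\xi_t$ be a large constant multiple of $1+|Z|^2$. Up to a constant, $L(t)=-ny^\top\Lambda y/2+(\ln\det\Lambda)/2$. Since $(\partial_i\Lambda)m_j=\partial_i\beta_j-\Lambda m_{ij}$, differentiation gives
$$
\begin{aligned}
\partial_iL&=n\beta_i\cdot y-\tfrac n2\,y^\top(\partial_i\Lambda)y+\tfrac12\partial_i\ln\det\Lambda,\\
\partial_i\partial_jL&=-ng_{ij}+n\,\omega_{ij}\cdot y-\tfrac n2\,y^\top(\partial_i\partial_j\Lambda)y+\tfrac12\partial_i\partial_j\ln\det\Lambda,\\
\partial_i\partial_j\partial_kL&=-n(\partial_kg_{ij}+\omega_{ij}\cdot m_k)+\mathcal O(\sqrt n\,\xi_t).
\end{aligned}
$$
In view of (3) and (5), property (P1) holds with $(V_t)_{ij}=\sqrt n\,b_{ij}\cdot Z$.

With $G=\Sigma^{-1/2}Z$, one can write
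$$
u\cdot(S_t,V_t)=\sqrt n\,q\cdot G+(G^\top QG-\operatorname{tr}Q)/2,
$$
where $q$ and $Q$ are linear in $u$, and $|q|^2=u^\top\Omega u$ by (6). Gaussian integration gives (P2), with
$$
a(u)=-\tfrac12\,q^\top(I-\mathrm iQ)^{-1}q,\qquad a_0(u)=-\tfrac12\ln\det(I-\mathrm iQ)-\tfrac{\mathrm i}2\operatorname{tr}Q .
$$

Next, $\xi_t^k\le C_ke^{|G|^2/4}$, and weighting by this exponential replaces $G$ by $\sqrt2\,G$, up to a constant factor. The characteristic function of $S_t$ then remains bounded by $e^{-cn|u|^2}$ near the origin, so (8) gives (P3). Finally, (P4) follows as before with $J(t,s)=\{m(t)-m(s)\}^\top\Lambda(s)\{m(t)-m(s)\}/2$, because $|m(t)-m(s)|\ge|t-s|$ and $\|f\|_{C^2(\Theta_2)}=\mathcal O(\varepsilon\xi_t)$.

Only (P1)–(P4) are used from now on.

**Step 3: A randomized maximum likelihood estimator.** Let $w$ and $\tilde w$ be even Schwartz probability densities on $\mathbb R^d$ and $\mathbb R^\rho$ whose Fourier transforms are supported in the ball of radius $c_0/2$. Such densities are obtained by squaring the Fourier transform of an even bump function. Let $W\sim w$ and $\tilde W\sim\tilde w$ be independent of each other and of $X$. If $\rho=0$, omit $\tilde W$ and take $R=0$ below. Let $T=T(X,W)$ be a measurable maximizer of $L(s)-W\cdot s$ over $s\in\Theta_1$.

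Put $\zeta_t=\xi_t+|S_t|$, and let $\mathcal A_t$ be the event on which $\zeta_t\le n^{1/10}$ and (7) holds. Consider the measures
$$
\nu_t=\mathbf 1_{\mathcal A_t}\,w(S_t)\,|\det\nabla^2L(t)|\;\mathsf P_t,\qquad 
\pi_t^0=\frac{n^{d/2}}{\phi_g(0)}\,w(S_t)\;\mathsf P_t ,
$$
and let $\pi_t=\nu_t/|\nu_t|$, where $|\nu_t|$ is the total mass.

By (P3) and the rapid decay of $w$, every moment of $\zeta_t$ under $\pi_t^0$ is bounded. Together with (P4) and the Cauchy–Schwarz inequality, this shows that $\mathcal A_t^c$ contributes less than any power of $1/n$ to these moments.

Set $R=\varepsilon(V_t+\tilde W)$. Apply Lemma A to $(S_t,V_t)$ with the functions $w(s)\tilde w(v)$ and $s_iw(s)\tilde w(v)$, the latter having integral zero. Under $\pi_t^0$, this gives the following two facts for every $k$:

- the variable $R$ has density $\phi_H(z)+\mathcal O_k\{\varepsilon(1+|z|)^{-k}\}$;
- the vector measure $\mathsf E(S_t;\,R\in\mathrm dz)$ has density $\mathcal O_k\{\varepsilon(1+|z|)^{-k}\}$.

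In particular, $\int\varepsilon V_t\,\mathrm d\pi_t^0=\mathcal O(\varepsilon)$. The last part of Lemma A, applied to $S_t$ alone, gives $|\pi_t^0|=1+\mathcal O(\varepsilon^2)$. On $\mathcal A_t$, (P1) yields
$$
|\det\nabla^2L(t)|=n^d\det g\,\big\{1-\varepsilon\operatorname{tr}(g^{-1}\varepsilon V_t)+\mathcal O(\varepsilon^2\zeta_t^2)\big\}.
$$
Consequently,
$$
|\nu_t|=\{n/(2\pi)\}^{d/2}\{\det g(t)\}^{1/2}\{1+\mathcal O(\varepsilon^2)\}, \tag{9}
$$
and $\int\zeta_t^k\,\mathrm d|\pi_t-\pi_t^0|=\mathcal O_k(\varepsilon)$ for every $k$. Under $\pi_t$, the moments of $\zeta_t$ are therefore bounded and, if $f_t$ denotes the density of $R$,
$$
\int(1+|z|)\,|f_t(z)-\phi_H(z)|\,\mathrm dz=\mathcal O(\varepsilon),\qquad \mathsf E\,\big|\mathsf E(S_t\mid R)\big|=\mathcal O(\varepsilon). \tag{10}
$$

Now fix $\theta\in\Theta$ and write $h=\sqrt n(\theta-t)$. On $\mathcal A_t$, and for $|h|\le n^{1/10}$, Taylor's formula and (P1) give
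$$
e^{L(\theta)-L(t)}=e^{-g[h^2]/2}\Big[1+\varepsilon\Big\{h\cdot S_t+\tfrac12\,\varepsilon V_t[h^2]+\tfrac16\,\mu[h^3]\Big\}+\mathcal O\big\{\varepsilon^2\zeta_t^2(1+|h|^6)\big\}\Big], \tag{11}
$$
where $g$ and $\mu$ are evaluated at $t$.

If $x\in\mathcal A_t$, then (7) forces $T\{x,S_t(x)\}=t$. Hence $t\mapsto S_t(x)$ is injective on $\{t:x\in\mathcal A_t\}$. Consider the event
$$
\mathcal G=\big\{X\in\mathcal A_T,\ S_T=W,\ \sqrt n\,|\theta-T|\le n^{1/10}\big\}.
$$
By the change of variables $W=S_t(x)$, the law of $(T,X)$ under $\mathsf P_\theta$, restricted to $\mathcal G$, is exactly
$$
\mathsf M_\theta(\mathrm dt,\mathrm dx)=\mathbf 1_{\{|h|\le n^{1/10}\}}\,e^{L(\theta)-L(t)}\,\nu_t(\mathrm dx)\,\mathrm dt .
$$
By (9)–(11), its total mass equals
$$
\int_{|h|\le n^{1/10}}\phi_{g(t)^{-1}}(h)\Big[1+\frac\varepsilon6\,\mu(t)[h^3]+\mathcal O\{\varepsilon^2(1+|h|^6)\}\Big]\mathrm dh,\qquad t=\theta-\varepsilon h .
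$$
When $g$ and $\mu$ are expanded about $\theta$, every term of order $\varepsilon$ is odd in $h$ and integrates to zero. Therefore,
$$
\mathsf P_\theta(\mathcal G^c)=\mathcal O(1/n). \tag{12}
$$

**Step 4: The Markov kernel.** Take either experiment as the source, and use primes for the other one.

For each $t$, couple $X\sim\pi_t$ and $X'\sim\pi_t'$ as follows. Form $R$ from $X$. Given $R$, draw $R'$ according to the maximal coupling of $f_t$ and $f_t'$. Then draw $X'$ from its conditional law given $R'$. All these conditional laws are given by explicit densities, so they are measurable in $t$.

By (10), one has $\mathsf E|R-R'|\le\int|z|\,|f_t-f_t'|\,\mathrm dz=\mathcal O(\varepsilon)$. Moreover, $X$ and $X'$ are conditionally independent given $R$. Thus
$$
\mathsf E|\varepsilon V_t-\varepsilon V_t'|=\mathcal O(\varepsilon),\qquad \mathsf E\,|\mathsf E(S_t\mid X')|=\mathcal O(\varepsilon).
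$$
The arrays $g$ and $\mu$ are common to both experiments. So (11) implies that, for $|h|\le n^{1/10}$,
$$
\mathsf E\,\Big|\mathsf E\big\{e^{L(\theta)-L(t)}\mid X'\big\}-(1-\varepsilon h\cdot S_t')\,e^{L'(\theta)-L'(t)}\Big|\le C\varepsilon^2(1+|h|^6)\,e^{-g[h^2]/2}. \tag{13}
$$

Define a kernel as follows. Given $X$, draw $W$ and compute $T$. Then generate $X'$ from $X$ by the coupling with $t=T$, choosing an arbitrary output where a conditional law is undefined. This kernel does not involve $\theta$.

Under $\mathsf P_\theta$, relation (12) allows one to replace the law of $(T,X)$ by $\mathsf M_\theta$ at a cost $\mathcal O(1/n)$. Integrate (13) in $t$, using (9) for both experiments. This shows that the resulting law of $(T,X')$ is within $\mathcal O(1/n)$, in total variation, of the signed measure
$$
\{1-(\theta-t)\cdot S_t'(x')\}\,\mathsf M_\theta'(\mathrm dt,\mathrm dx').
$$
By (12), the $x'$-marginal of $\mathsf M'_\theta$ is within $\mathcal O(1/n)$ of $\mathsf P'_\theta$. It remains to treat the correction term, that is, to prove that
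$$
\mathsf E_\theta\Big|\mathsf E_\theta\big\{(\theta-T)\cdot W\,\mathbf 1_{\mathcal G}\mid X\big\}\Big|=\mathcal O(1/n). \tag{14}
$$
This statement concerns the target experiment alone, and the primes have been dropped.

Let $T_0=T(X,0)$. On $\mathcal G$, inequality (7) with $t=T$ and $s=T_0$ gives $|T-T_0|\le|W|/(cn)$. Put
$$
Y=(\theta-T_0)\,\mathbf 1_{\{|\theta-T_0|\le2n^{-2/5}\}},
$$
which is a function of $X$. On $\mathcal G$, one then has $(\theta-T)\cdot W=Y\cdot W+\mathcal O(|W|^2/n)$. Since $\mathsf E_\theta(Y\cdot W\mid X)=0$, the left-hand side of (14) is at most
$$
\mathcal O(1/n)+2n^{-2/5}\,\mathsf E_\theta(|W|\mathbf 1_{\mathcal G^c})\le\mathcal O(1/n)+Cn^{-2/5}\,\mathsf P_\theta(\mathcal G^c)^{3/4}=\mathcal O(1/n).
$$
Both deficiencies are therefore $\mathcal O(1/n)$. $\square$

### Proof of Proposition 2

Abbreviate $\kappa(\theta_0+su)$ to $\kappa(s)$. Along a subsequence, there are normal experiments at distance $\delta=o(\varepsilon^2)$ from $\mathscr E_n$. Let $J=\lfloor\sqrt n\rfloor$. For $|j|\le J$, let $p_j$ and $q_j$ be the densities of the two experiments at $s_j=j\varepsilon$. None of the constants below depends on the dimension of the normal experiment.

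By Lemma C, uniformly in $j$,
$$
\int\sqrt{q_jq_{j+1}}=\int\sqrt{p_jp_{j+1}}+o(1)=e^{-\kappa''(s_j)/8}+o(1). \tag{15}
$$
Consecutive normal laws are thus not mutually singular, so they all have the same affine support. After restriction to that support, they have positive definite precision matrices $\Lambda_j$. Each $F_j=\ln(q_{j+1}/q_j)$ is a polynomial of degree at most two. Write $\mathsf E_j$ for expectation under $q_j$.

**Step 1: The normal log-likelihood is almost affine in the parameter.** The numbers $c_j=n\{\kappa(s_{j+1})-2\kappa(s_j)+\kappa(s_{j-1})\}$ are bounded, and $e^{c_j}p_{j-1}p_{j+1}=p_j^2$.

Let $\psi(z)=e^{c_j}z_1z_3-z_2^2$. For a fixed large $C$, the function $|\psi(z)|+C|z|^2$ is a maximum of two convex functions, and hence is convex. So Lemma C applies to $|\psi|$, whose associated functional vanishes for $(p_{j-1},p_j,p_{j+1})$. With $Q_j=F_j-F_{j-1}+c_j$ and $\bar q=q_{j-1}+q_j+q_{j+1}$, one obtains
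$$
\mathsf E_j\big(|e^{Q_j}-1|\,q_j/\bar q\big)\le C\delta .
$$
Because $\mathsf E_j(\bar q/q_j)=3$, the Cauchy–Schwarz inequality gives $\mathsf E_j|e^{Q_j}-1|^{1/2}\le C\sqrt\delta$. Hence $|Q_j|\le C\delta$ with probability at least $0.999$. Lemma B then gives
$$
(\mathsf E_jQ_j^2)^{1/2}\le C\delta. \tag{16}
$$

**Step 2: The precision matrices vary slowly.** The Hessian of $Q_j$ is $-(\Lambda_{j+1}-2\Lambda_j+\Lambda_{j-1})$. Fix a vector $v\neq0$ and put $f_j=v^\top\Lambda_jv>0$. By (16) and the variance formula in Lemma B,
$$
|f_{j+1}-2f_j+f_{j-1}|\le C\delta f_j .
$$
Let $f^*=\max_jf_j$. As $\delta J^2\to0$, the sequence $f_j$ differs by $o(f^*)$ from the affine function that interpolates $f_{-J}$ and $f_J$. That function is positive, so $f_j\ge f^*/5$ for $|j|\le J/2$. In addition,
$$
|f_{j+1}-f_j|\le f^*/(2J)+2CJ\delta f^*\le f^*/J .
$$
Thus $|f_{j+1}-f_j|\le C\varepsilon f_j$ for $|j|\le J/2$, uniformly in $v$. In coordinates $G$ that are standard normal under $q_j$, this means that
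$$
F_j=\text{constant}+b_j\cdot G+G^\top A_jG/2,\qquad \|A_j\|_{\rm op}\le C\varepsilon. \tag{17}
$$

**Step 3: All rescaled cumulants converge.** For $|j|\le J/2$, let $k_p(j)$ be the $p$th cumulant of $F_j$ under $q_j$. By Lemma B and (17), one has $|k_p(j)|\le p!\,(C\varepsilon)^{p-2}k_2(j)$ for $p\ge2$. Since $\mathsf E_je^{F_j}=1$,
$$
\ln\mathsf E_je^{F_j/2}=\sum_{p\ge2}(2^{-p}-2^{-1})\frac{k_p(j)}{p!}=-\frac{k_2(j)}8\{1+\mathcal O(\varepsilon)\}.
$$
Comparison with (15) shows that $k_2(j)=\kappa''(s_j)+o(1)$. In particular, $u_p(j)=\varepsilon^{2-p}k_p(j)$ is bounded for each $p\ge2$.

As $q_{j+1}=e^{F_j}q_j$, the $p$th cumulant of $F_j$ under $q_{j+1}$ is
$$
\sum_{l\ge0}k_{p+l}(j)/l!=k_p(j)+k_{p+1}(j)+\mathcal O_p(\varepsilon^p).
$$
In standard coordinates for $q_{j+1}$, the linear and quadratic coefficients of $F_j$ and $F_{j+1}$ differ by $\mathcal O(\delta)$ in the Euclidean and Frobenius norms, by (16). In view of (17) and formula (18) of Lemma B, their $p$th cumulants differ by $\mathcal O_p(\delta\varepsilon^{p-3})$. Therefore,
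$$
\{u_p(j+1)-u_p(j)\}/\varepsilon=u_{p+1}(j)+\mathcal O_p(\varepsilon+n\delta)=u_{p+1}(j)+o(1).
$$
Interpolate $u_p$ linearly between the points $s_j$. By the Arzelà–Ascoli theorem and a diagonal argument, these functions converge uniformly on $[-1/3,1/3]$ along a further subsequence. Their limits satisfy $u_p'=u_{p+1}$ and $u_2=\kappa''$. Hence $u_p(0)\to\kappa^{(p)}(0)$ for every $p\ge2$.

**Step 4: The integral representation.** For any real $\lambda$, the number $\lambda^p/p$ is the integral of $x^{p-2}$ against the positive measure $|x|\,\mathrm dx$ on the interval with endpoints $0$ and $\lambda$. Diagonalizing $A_0$ in (18), one can therefore write
$$
\frac{u_p(0)}{p!}=\frac12\int x^{p-2}\,\sigma_n(\mathrm dx),\qquad p\ge2 .
$$
Here $\sigma_n\ge0$ has bounded mass $u_2(0)$ and, by (17), is supported in $[-C,C]$. If $\sigma$ is a weak limit point, then $\kappa^{(p)}(0)/p!=\frac12\int x^{p-2}\sigma(\mathrm dx)$ for all $p\ge2$. Summing the Taylor series of the analytic function $\kappa$ gives (2). $\square$

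### Proof of Proposition 3

Suppose that, along a subsequence, there are normal experiments at distance $\delta=o(1/n)$ from $\mathscr E_n$. Let $\theta$ be the given interior point. Let $Y$ and $F$ be the log-likelihood ratios of $\theta+\varepsilon u$ to $\theta$ in $\mathscr E_n$ and in the normal experiment, both considered under $\theta$. As in the preceding proof, $F$ is a polynomial of degree at most two in a normal vector.

The vector of the first four cumulants of $Y$ is
$$
k(Y)=\big(-\kappa_2/2+o(1),\ \kappa_2+o(1),\ \varepsilon\kappa_3+o(\varepsilon),\ \varepsilon^2\kappa_4+o(\varepsilon^2)\big).
$$
For $f\in C_c^\infty(\mathbb R)$, the function $z_1f\{\ln(z_2/z_1)\}$ is smooth on the simplex, and hence is a difference of convex Lipschitz functions. Lemma C gives $\mathsf Ef(F)-\mathsf Ef(Y)=\mathcal O_f(\delta)$. In particular, $F$ converges in law to $\mathcal N(-\kappa_2/2,\kappa_2)$. By Lemma B, its moments are bounded and therefore converge. Thus $k(F)$ and $k(Y)$ both tend to $k^0=(-\kappa_2/2,\kappa_2,0,0)$.

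For $Z_k\sim\mathcal N(k_1,k_2)$, define
$$
\Phi_f(k)=\mathsf E\Big\{\Big(f+\frac{k_3}{6}f^{(3)}+\frac{k_4}{24}f^{(4)}+\frac{k_3^2}{72}f^{(6)}\Big)(Z_k)\Big\}.
$$
Put $\eta=k_4(F)+1/n$, which tends to zero. The third cumulants of $F$ and $Y$ are $\mathcal O(\sqrt\eta)$. For $|v|\le\eta^{-1/100}$, the logarithms of their characteristic functions differ from their Taylor polynomials of degree four by $\mathcal O(\eta^{5/4}|v|^5)$. These facts follow from Lemma B for $F$ and from (A1) for $Y$. The Fourier transform of $f$ decays rapidly, so Fourier inversion yields
$$
\mathsf Ef(F)=\Phi_f\{k(F)\}+o(\eta),\qquad \mathsf Ef(Y)=\Phi_f\{k(Y)\}+o(\eta).
$$

The partial derivatives of $\Phi_f$ at $k^0$ are $\mathsf Ef^{(p)}(Z_{k^0})/p!$ for $p=1,\dots,4$. These are linearly independent functionals of $f$. One can thus choose four test functions such that $(\Phi_{f_1},\dots,\Phi_{f_4})$ is a local diffeomorphism at $k^0$. It follows that $k(F)-k(Y)=o(\eta)$. Hence $\eta=\mathcal O(1/n)$ and $k(F)-k(Y)=o(1/n)$.

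By Lemma B, $4k_3(F)^2\le3k_2(F)k_4(F)$. Multiplying by $n$ and passing to the limit gives $4\kappa_3^2\le3\kappa_2\kappa_4$, contrary to the assumption. $\square$

### Proof of Corollary 1

The upper bounds follow from Proposition 1.

For an exponential family, suppose that (2) holds, and let $\mathcal M(z)=\mathsf E_{\theta_0}e^{z\,u\cdot X}$. Minimality gives $\sigma\ne0$. By analytic continuation in a vertical strip,
$$
\ln|\mathcal M(\mathrm iy)|=-\frac12\int\frac{y^2}{1+x^2y^2}\,\sigma(\mathrm dx),
$$
which is negative and decreasing for $y>0$. This is impossible if $X$ is discrete, because almost periodicity then gives $\limsup_{y\to\infty}|\mathcal M(\mathrm iy)|=1$.

If $X$ is bounded, then $\mathcal M$ is entire and of exponential type. It has no real zeros, and the continuation of (2) excludes non-real ones. Hadamard's theorem then forces $u\cdot X$ to be constant, contradicting minimality. In both cases, Proposition 2 gives the lower bound.

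By sufficiency, this covers $\mathscr P_r$ for integer $r$. For real $r$, take $n=r$. Then (P1)–(P4) hold with
$$
V_t=0,\qquad \xi_t=1,\qquad a_0=0,\qquad a(u)=\kappa(t+\mathrm iu)-\kappa(t)-\mathrm iu\cdot\nabla\kappa(t),
$$
and the proof of Proposition 2 does not use the integrality of $n$.

Finally, the Cauchy and logistic location models satisfy (A1)–(A3), as each derivative of $\ell$ is bounded. Their scores have a symmetric arcsine law and a symmetric uniform law, respectively. In both cases $\kappa_3=0$ and $\kappa_4<0$, so Proposition 3 applies. $\square$

## Appendix B: Auxiliary estimates

The three lemmas below are standard in substance. The first is a smoothed local limit theorem, used in the proof of Proposition 1.

**Lemma A.** *Let $U$ be a random vector in $\mathbb R^q$ whose characteristic function is as in (P2). Let $f$ be a Schwartz function whose Fourier transform is supported in $\{|u|<c_0\}$. Then, for every $k$ and all $z\in\mathbb R^q$,*
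$$
n^{q/2}\,\mathsf Ef(U-\sqrt n\,z)=\phi_\Omega(z)\int f+\mathcal O_{f,k}\{\varepsilon(1+|z|)^{-k}\}.
$$
*If $f$ is even and $z=0$, the error is $\mathcal O_f(\varepsilon^2)$.*

*Proof.* The left-hand side equals $(2\pi)^{-q}\int\chi(v)e^{-\mathrm iv\cdot z}\,\mathrm dv$, where
$$
\chi(v)=\hat f(\varepsilon v)\exp\{na(\varepsilon v)+a_0(\varepsilon v)\}.
$$
For $|v|\le c_0/\varepsilon$, the function $na(\varepsilon v)+v^\top\Omega v/2$ and each of its derivatives are $\mathcal O\{\varepsilon(1+|v|)^3\}$, while $\operatorname{Re}\,na(\varepsilon v)\le-c|v|^2$. Hence $\chi(v)-\hat f(0)e^{-v^\top\Omega v/2}$ and each of its derivatives have $L^1$ norm $\mathcal O(\varepsilon)$. Integration by parts proves the first claim.

If $f$ is even, one more term in the expansion gives
$$
\chi(v)=\hat f(0)\,e^{-v^\top\Omega v/2}\{1+\varepsilon\nabla^3a(0)[v^3]/6\}+\mathcal O(\varepsilon^2)\quad\text{in }L^1.
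$$
The cubic term integrates to zero, which proves the second claim. $\square$

The remaining two lemmas are used for the lower bounds.

**Lemma B.** *Let $F=a+b\cdot G+G^\top AG/2$, where $G$ is standard normal in any dimension and $A$ is symmetric. For $p\ge2$, the cumulants of $F$ are*
$$
k_p=\frac{p!}2\,b^\top A^{p-2}b+\frac{(p-1)!}2\operatorname{tr}(A^p). \tag{18}
$$
*They satisfy*
$$
|k_p|\le p!\,\|A\|_{\rm op}^{p-2}k_2,\qquad |k_p|\le p!\,k_4^{p/4}\ \ (p\ge4),\qquad 4k_3^2\le3k_2k_4 .
$$
*Moreover, $\|F\|_p\le(p-1)\|F\|_2$ for $p\ge2$, and $\mathsf P(F^2\ge\mathsf EF^2/2)\ge1/324$.*

*Proof.* Formula (18) follows by expanding
$$
\ln\mathsf Ee^{sF}=sa+\tfrac12s^2\,b^\top(I-sA)^{-1}b-\tfrac12\ln\det(I-sA).
$$
It gives $k_2=|b|^2+\operatorname{tr}(A^2)/2$ and $k_4=12|Ab|^2+3\operatorname{tr}(A^4)\ge\|A\|_{\rm op}^4$, from which the first two bounds follow. By the Cauchy–Schwarz inequality,
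$$
k_3^2=\{3b^\top Ab+\operatorname{tr}(A^3)\}^2\le k_2\{9|Ab|^2+2\operatorname{tr}(A^4)\}\le\tfrac34\,k_2k_4 .
$$
The moment bound is Gaussian hypercontractivity [10, Chapter 5]. It gives $\mathsf EF^4\le81(\mathsf EF^2)^2$, and the Paley–Zygmund inequality yields the last claim. $\square$

**Lemma C.** *For an experiment $\mathscr E$ with densities $p=(p_1,\dots,p_k)$, put $\bar p=p_1+\dots+p_k$ and $I_f(\mathscr E)=\int f(p/\bar p)\,\bar p$. If $f$ is a difference of two convex Lipschitz functions on the simplex, then*
$$
|I_f(\mathscr E)-I_f(\mathscr F)|\le C\,\Delta(\mathscr E,\mathscr F),
$$
*where $C$ depends only on $k$ and on the supremum and Lipschitz norms of the two functions. Moreover, the difference between corresponding Hellinger affinities tends to zero uniformly as $\Delta(\mathscr E,\mathscr F)\to0$.*

*Proof.* It suffices to treat convex $f$. Its positively homogeneous extension to $\mathbb R_+^k$ is convex and Lipschitz. By Jensen's inequality, applying a Markov kernel cannot increase $I_f$. By the Lipschitz property, changing each law by $\delta$ in total variation changes $I_f$ by at most $C\delta$. Applying both facts in each direction proves the first claim. The second follows because $\sqrt{z_1z_2}$ is a uniform limit of concave Lipschitz functions on the simplex. $\square$
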